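# Which population sizes does a mean-field stochastic LQR controller stabilize?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mean-field feedback gain is designed for an infinite population, but it is deployed or simulated with an average over $H$ agents. We determine the possible sets of sizes $H$ at which mean-square stability fails, for discrete-time linear agents that each have one independent multiplicative noise. Call $H$ a switch of a set if the set contains exactly one of $H$ and $H+1$. In state dimension $n$, the failure sets of gains that stabilize the mean-field model are exactly the finite sets with at most $n(n+1)/2$ switches. Every such set arises from the *optimal* gain of a problem with positive definite weights whose agents are uncoupled and stable without control. If the gain may be redesigned for each $H$, the worst-case number of switches lies between $2^{\Omega(n)}$ and $2^{O(n^2)}$. For rational data, the failure set of a given mean-field stabilizing gain is computable in polynomial time. Deciding whether every size is stabilizable is coNP-hard, even when the mean-field model is stabilizable.

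**Index Terms:** Mean-field system; stochastic linear quadratic problem; multiplicative noise; finite population; mean-square stabilizability.

## 1 Introduction

In the mean-field stochastic linear quadratic regulator (MF-SLQR) problem, the dynamics and the cost of an agent depend on the expectations of its state and input. Its Riccati theory was developed by Yong [1] in continuous time and by Elliott, Li and Ni [2], [3] in discrete time. The optimal control has the form $u_k=Fx_k+\bar F\,\mathbb Ex_k$. Recently, Jiang, Wang, Zhang, Ho and Wu [4] gave a primal-dual algorithm that learns $(F,\bar F)$ without the drift matrices. With exact moments and a stabilizing initial gain, all its iterates stabilize the mean-field model. Its sampled version replaces $\mathbb Ex_k$ by an average of $H$ paths, with 30 runs in their example.

A controller that does not know the drift cannot propagate $\mathbb Ex_k$, so it is natural to feed this average back. The closed loop then consists of $H$ interacting agents, just as it does when the gain is installed in a real population. We ask for which $H$ this loop is mean-square stable, and in particular whether adding agents can destroy stability.

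With additive noise, the mean and the deviations from it decouple, and the optimal gains do not depend on $H$ [5]. With multiplicative noise, Huang and Yang [6] study solvability for all sufficiently large populations, and Wang and Zhang [7] study asymptotic optimality and uniform stabilization. Learning for a given finite population is treated in [8]. To our knowledge, the set of stable sizes as a whole has not been described. The closest phenomenon we know is due to Lawley, Mattingly and Reed [9]: a randomly switched linear system can gain and lose stability many times as its switching rate varies.

Our contributions are the following.

- We characterize, in every dimension $n$, the failure sets of mean-field stabilizing gains. The only restrictions are finiteness and a bound of $n(n+1)/2$ on the number of switches. Optimality of the gain and open-loop stability add no restriction.
- We show that stabilizability itself can switch exponentially often. In our examples the bad sizes cannot be stabilized even by centralized nonlinear control.
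- We compute the failure set of a given mean-field stabilizing gain in polynomial time, and prove that stabilizability of all sizes is coNP-hard to decide.

Several tools are borrowed. The reduction to a mean block and a deviation block is standard; see [6]. The bound on switches for a fixed gain is a guardian-map argument [10]. Section 4 uses parallel sums [11], the scaled Newton iteration for the square root [12], the simulation of arithmetic by very small perturbations [13], and a Chebyshev encoding of an NP-hard problem in one variable, in the spirit of [14].

Section 2 states the problems. Section 3 treats a fixed gain, and Section 4 treats gains that depend on $H$. An example and the conclusion follow in Sections 5 and 6. All proofs are in the appendices.

*Notation:* $\mathbb N_+$: the positive integers; $M'$: the transpose of $M$; $\mathscr S_n$: the real symmetric $n\times n$ matrices, with the semidefinite order; $N=n(n+1)/2$: the dimension of $\mathscr S_n$; $|x|_M^2=x'Mx$; $e_i$: the coordinate vectors; $\rho$: the spectral radius. A matrix is Schur if its spectral radius is less than one.

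## 2 Problem formulation and preliminaries

### 2.1 Preliminaries

As in [4], the plant is

$$
\begin{aligned}
x_{k+1}={}&A_1x_k+\bar A_1\mathbb Ex_k+B_1u_k+\bar B_1\mathbb Eu_k\\
&+(A_2x_k+\bar A_2\mathbb Ex_k+B_2u_k+\bar B_2\mathbb Eu_k)w_k,
\end{aligned}\tag{1}
$$

where $x_k\in\mathbb R^n$ and $u_k\in\mathbb R^m$. The scalar noises $w_k$ have mean zero and variance one, and are independent of each other and of $x_0$. The cost is

$$
J=\sum_{k\ge0}\mathbb E\big(|x_k|_Q^2+|u_k|_R^2+|\mathbb Ex_k|^2_{\bar Q}+|\mathbb Eu_k|^2_{\bar R}\big).
$$

Put $\hat A_i=A_i+\bar A_i$, and define $\hat B_i,\hat Q,\hat R,\hat F$ in the same way. A *gain* is a pair $(F,\bar F)$. Its closed-loop matrices are

$$
A=A_1+B_1F,\quad C=A_2+B_2F,\quad \hat A=\hat A_1+\hat B_1\hat F,\quad \hat C=\hat A_2+\hat B_2\hat F.\tag{2}
$$

A system is asymptotically mean-square stable (ASMS) if its second moments tend to zero from every square-integrable initial state. Let $\mathcal F$ be the set of gains that make (1) ASMS.

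Suppose that $\mathcal F\ne\emptyset$ and $Q,\hat Q,R,\hat R>0$. By [3] and [4, Section 2], the optimal cost is $\mathbb E|x_0-\mathbb Ex_0|_P^2+|\mathbb Ex_0|^2_{\bar P}$, where $(P,\bar P)$ is the unique positive semidefinite solution of

$$
x'Px=\min_u\big\{|x|_Q^2+|u|_R^2+|A_1x+B_1u|_P^2+|A_2x+B_2u|_P^2\big\},\tag{3}
$$

$$
x'\bar Px=\min_u\big\{|x|_{\hat Q}^2+|u|_{\hat R}^2+|\hat A_1x+\hat B_1u|_{\bar P}^2+|\hat A_2x+\hat B_2u|_P^2\big\}.\tag{4}
$$

The minimizers $F^*x$ and $(F^*+\bar F^*)x$ define the optimal gain, which lies in $\mathcal F$. Under exact detectability, $Q,\hat Q\ge0$ is enough.

We use the following standard facts about cone-preserving maps [15, Chapter 1].

**Lemma 2.1.** Let $\Psi$ be a linear map on $\mathscr S_n$, or on $\mathscr S_n\times\mathscr S_n$, that preserves positive semidefiniteness.

1. $\rho(\Psi)$ is an eigenvalue with a positive semidefinite eigenvector.
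2. $\rho(\Psi)<1$ iff $\Psi(\Pi)<\Pi$ for some $\Pi>0$, iff $\Pi=I+\Psi(\Pi)$ has a solution $\Pi\ge0$.
3. If $\Psi(\Pi)>\Pi$ for some $\Pi>0$, then $\rho(\Psi)>1$.
4. Adding another such map to $\Psi$ does not decrease the spectral radius.

### 2.2 Problem Formulation

The *system of size $H$* consists of $H$ copies $(x^h,u^h)$ of (1) with independent noises $w^h_k$. In each copy, $\mathbb Ex_k$ and $\mathbb Eu_k$ are replaced by

$$
\bar x_k=\frac1H\sum_{h=1}^Hx_k^h,\qquad \bar u_k=\frac1H\sum_{h=1}^Hu_k^h.
$$

A gain acts by $u_k^h=Fx_k^h+\bar F\bar x_k$. We regard (1) as the system of size $H=\infty$, with $\bar x_k=\mathbb Ex_k$. Throughout, $\varepsilon=1/H$. We write $\langle\xi\rangle=H^{-1}\sum_h\mathbb E\xi^h$ for finite $H$, and $\langle\xi\rangle=\mathbb E\xi$ for $H=\infty$.

**Definition 2.1.** The *failure set* of a gain and the *unstabilizable set* of a plant are

$$
\mathcal N(F,\bar F)=\{H\in\mathbb N_+:\text{the closed loop of size }H\text{ is not ASMS}\},\qquad
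\mathcal U=\bigcap_{F,\bar F}\mathcal N(F,\bar F).
$$

A *switch* of $\mathcal S\subset\mathbb N_+$ is an $H\in\mathbb N_+$ such that exactly one of $H$ and $H+1$ belongs to $\mathcal S$.

**Problem 1** (Fixed gain). Which sets equal $\mathcal N(F,\bar F)$ for some $n$-dimensional plant and some gain in $\mathcal F$? Which of them occur for the optimal gain?

**Problem 2** (Redesigned gain). If $\mathcal F\neq\emptyset$, how many switches can $\mathcal U$ have, and how hard is it to decide whether $\mathcal U=\emptyset$?

## 3 Failure Sets of a Fixed Gain

### 3.1 Reformulation as an Operator Pencil

For Schur $A$ and $\hat A$, define the following maps on $\mathscr S_n$:

$$
\mathcal K(\Pi)=\sum_{j\ge0}(CA^j)'\Pi\, CA^j,\qquad
\hat{\mathcal K}(\Pi)=\sum_{j\ge0}(\hat C\hat A^j)'\Pi\,\hat C\hat A^j,\qquad
\Phi_\varepsilon=(1-\varepsilon)\mathcal K+\varepsilon\hat{\mathcal K}.
$$

The weights reflect that a fraction $\varepsilon$ of the noise energy enters the average, while the rest enters the deviations from it.

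**Proposition 3.1.** If $A$ and $\hat A$ are Schur, the closed loop of size $H\in\mathbb N_+\cup\{\infty\}$ is ASMS iff $\rho(\Phi_{1/H})<1$. If one of them is not Schur, no size $2\le H\le\infty$ is ASMS.

*Proof:* See Appendix A.

**Lemma 3.1.** For every gain, $\mathcal N(F,\bar F)$ has at most $N$ switches. It is finite if the gain lies in $\mathcal F$.

*Proof:* See Appendix B.

### 3.2 Exact Characterization

The main result says that Lemma 3.1 lists the only restrictions.

**Theorem 3.1.** For $n\ge1$ and $\mathcal S\subset\mathbb N_+$, the following are equivalent.

1. $\mathcal S=\mathcal N(F,\bar F)$ for some plant with $n$ states and some gain in $\mathcal F$.
2. $\mathcal S$ is finite and has at most $n(n+1)/2$ switches.
3. $\mathcal S=\mathcal N(F^*,\bar F^*)$ for an MF-SLQR problem with $n$ states and $n$ inputs in which $\bar A_1,\bar A_2,\bar B_1,\bar B_2$ vanish, $Q,\bar Q,R,\bar R>0$, and the uncontrolled system is ASMS at every size.

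The problem in 3) can be chosen so that all gains sufficiently close to the optimal one have the same failure set.

*Proof:* See Appendix C.

**Remark 3.1.** For $n=1$, the failure set is empty or of the form $\{1,\dots,h\}$, so a larger population never hurts. For $n=2$, the optimal gain can fail at $H=30$ and nowhere else. For $n=3$, it can fail at exactly any three prescribed sizes. By the last assertion of the theorem, the late iterates of any learning algorithm that converges to the optimal gain inherit these failures.

The pencil also gives a procedure for finding the failure set.

**Algorithm 1: Failure set of a gain in $\mathcal F$**

1. Compute the $N\times N$ matrices of $\mathcal K$ and $\hat{\mathcal K}$ by solving Lyapunov equations.
2. Locate the real roots of $\chi(H)=\det(HI-(H-1)\mathcal K-\hat{\mathcal K})$ relative to the integers. Declare the positive integer roots failing.
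3. The roots divide the remaining positive integers into at most $N+1$ intervals. Choose one $H$ in each.
4. Declare an interval failing unless the solution of $\Pi=I+\Phi_{1/H}(\Pi)$ is positive definite.

**Proposition 3.2.**

1. For a rational plant and a rational gain in $\mathcal F$, Algorithm 1 returns $\mathcal N(F,\bar F)$, as a list of intervals, in polynomial time.
2. Let $A,\hat A$ be Schur and $2\le H_0<\infty$. If $\rho(\Phi_{1/H_0})<1-1/H_0$, then every size $H_0\le H\le\infty$ is ASMS. The constant $1-1/H_0$ cannot be increased.

*Proof:* See Appendix B.

Thus instability can return above a stable size $H_0$ only if the margin $1-\rho(\Phi_{1/H_0})$ is at most $1/H_0$.

## 4 Size-Dependent Gain Design

We now allow a different gain for each $H$. Minimizing over the input then performs nonlinear operations on $1/H$, and a plant can be built to carry out a prescribed computation.

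**Definition 4.1.** A *positive circuit of length $\ell$* builds a function $s(t)$, $t>0$, from the functions $1$ and $t$. It uses $\ell$ weighted additions $(a,b)\mapsto\alpha a+\beta b$ with $\alpha,\beta>0$, and any number of reciprocals $a\mapsto1/a$. Intermediate results may be reused.

**Lemma 4.1.** Let $s$ be given by a positive circuit of length $\ell\ge1$, and let $D>0$. There is a plant with $4\ell+11$ states and $\ell$ inputs such that, for every $H\in\mathbb N_+\cup\{\infty\}$:

1. if $s(1+D/H)<1$, some gain with $\bar F=0$ makes the system of size $H$ ASMS;
2. if $s(1+D/H)\ge1$, there is an initial state from which no adapted square-integrable control drives the second moments to zero.

If the weights, $D$ and $1+D$ are squares of rationals, the plant is rational and can be written down in polynomial time.

*Proof:* See Appendix D.

**Theorem 4.1.**

1. If $\mathcal F\ne\emptyset$, then $\mathcal U$ is finite and has at most $10\cdot9^{6n^2}+1$ switches.
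2. For every $\ell\ge1$, there is a plant with $n=4\ell+11$ states and $\mathcal F\ne\emptyset$ for which $\mathcal U$ has at least $2^\ell$ switches. For this plant, any collection of gains that contains a stabilizer for each stabilizable size has at least $2^\ell/(N+2)$ members.

*Proof:* See Appendix E.

**Theorem 4.2.** Deciding whether $\mathcal U=\emptyset$ for a plant with rational coefficients is coNP-hard, even for plants with $\mathcal F\ne\emptyset$.

*Proof:* See Appendix F.

**Remark 4.1.** The plants in these two theorems have very small stability margins, and their number of inputs grows with $n$. We make no hardness claim for a fixed margin or a fixed number of inputs.

## 5 Example

The following example is computed in closed form. Let $\bar A_i=\bar B_i=0$, $A_1=\frac12I_2$, $B_1=I_2$, and

$$
A_2=\begin{bmatrix}0.86&1.1\\0&0\end{bmatrix},\qquad
B_2=\begin{bmatrix}3.44&4.4\\-4&0\end{bmatrix}.
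$$

Take $Q=0$, $\bar Q=\frac78I$, $R=I$ and $\bar R=0$. The uncontrolled agents are ASMS, because $0.5^2+0.86^2<1$. In particular, the problem is exactly detectable.

Equations (3)–(4) give $P=0$, $\bar P=I$, $F^*=0$ and $\bar F^*=-\frac14I$. Hence $\hat A=\frac14I$ and $\hat C=e_2e_1'$. The matrix $\Phi_\varepsilon(\Pi)$ depends only on $(\Pi_{11},\Pi_{22})$, and $\Phi_\varepsilon$ acts on these entries by

$$
\begin{bmatrix}\frac{1849}{1875}(1-\varepsilon)&\frac{16}{15}\varepsilon\\[2pt] \frac{121}{75}(1-\varepsilon)&0\end{bmatrix}.
$$

Its spectral radius is less than one iff $78H^2-4133H+9680>0$. At $H=2,3,50,51$, this polynomial equals $1726,-2017,-1970,1775$. Therefore

$$
\mathcal N(F^*,\bar F^*)=\{3,4,\dots,50\}.
$$

| $H$ | 1 | 2 | 3 | 10 | 30 | 100 | $\infty$ |
|---|---|---|---|---|---|---|---|
| $\rho(\Phi_{1/H})$ | 0 | 0.947 | 1.029 | 1.037 | 1.008 | 0.993 | 0.986 |

The optimal gain keeps two agents stable and destabilizes thirty, although thirty uncontrolled agents are stable.

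## 6 Conclusion

Under multiplicative noise, mean-square stability is not monotone in the population size. For a fixed mean-field stabilizing gain, including the optimal one, the possible failure sets are exactly the finite sets with at most $n(n+1)/2$ switches. When the gain is redesigned for each size, there can be exponentially many switches, and stabilizability of all sizes is coNP-hard to decide. The gap between $2^{\Omega(n)}$ and $2^{O(n^2)}$ in Theorem 4.1 remains open.

## Appendix A

*Proof of Proposition 3.1.*

Put $\tilde x^h=x^h-\bar x$, $g^h=C\tilde x^h+\hat C\bar x$ and $\eta=H^{-1}\sum_hg^hw^h$, with $\eta=0$ if $H=\infty$. The closed loop is

$$
\bar x_{k+1}=\hat A\bar x_k+\eta_k,\qquad \tilde x^h_{k+1}=A\tilde x_k^h+g_k^hw_k^h-\eta_k.
$$

Let $X=\langle\tilde x\tilde x'\rangle$, $\bar X=\langle\bar x\bar x'\rangle$ and $G=\langle gg'\rangle$. The deviations average to zero, so $G=CXC'+\hat C\bar X\hat C'$. Independence of the noises gives $\mathbb E\eta\eta'=\varepsilon G$, and hence

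$$
X_{k+1}=AX_kA'+(1-\varepsilon)G_k,\qquad \bar X_{k+1}=\hat A\bar X_k\hat A'+\varepsilon G_k.\tag{5}
$$

Let $H\ge2$. All pairs $(xx',0)$ and $(0,xx')$ occur as initial values, and they span $\mathscr S_n\times\mathscr S_n$. Thus the loop is ASMS iff the map (5) has spectral radius less than one. By Lemma 2.1 applied to its adjoint, this holds iff there are $V,\bar V>0$ with

$$
V>A'VA+C'\Pi C,\qquad \bar V>\hat A'\bar V\hat A+\hat C'\Pi\hat C,\qquad \Pi=(1-\varepsilon)V+\varepsilon\bar V.\tag{6}
$$

If (6) holds, then $A$ and $\hat A$ are Schur. Iterating the inequalities gives $V>\mathcal K(\Pi)$ and $\bar V>\hat{\mathcal K}(\Pi)$. Hence $\Pi>\Phi_\varepsilon(\Pi)$, and $\rho(\Phi_\varepsilon)<1$.

Conversely, let $A,\hat A$ be Schur, and let $\Pi_0>0$ satisfy $\Phi_\varepsilon(\Pi_0)<\Pi_0$. Set

$$
V=\mathcal K(\Pi_0)+\delta\sum_{j\ge0}(A^j)'A^j,\qquad \bar V=\hat{\mathcal K}(\Pi_0)+\delta\sum_{j\ge0}(\hat A^j)'\hat A^j.
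$$

Then $V=A'VA+C'\Pi_0C+\delta I$, and likewise for $\bar V$. For small $\delta>0$ we have $\Pi\le\Pi_0$, which gives (6).

For $H=1$ we have $X_k=0$ and $\varepsilon=1$. The same argument applies to the barred quantities alone. $\square$

## Appendix B

*Proof of Lemma 3.1.*

If $A$ or $\hat A$ is not Schur, there is at most one switch. Otherwise let $d(\varepsilon)=\det(I-\Phi_\varepsilon)$, a polynomial of degree at most $N$. On $[0,1]$, it is positive wherever $\rho(\Phi_\varepsilon)<1$. By Lemma 2.1, it vanishes wherever $\rho(\Phi_\varepsilon)=1$. If a switch exists, some size is stable, so $d\not\equiv0$.

For a switch $H$, traverse $[1/(H+1),1/H]$ from its stable endpoint, and stop at the first point where $\rho(\Phi_\varepsilon)=1$. This point is a zero of $d$, and $d>0$ on the way to it. Two switches give the same zero only if it is their common failing endpoint, approached from opposite sides. Then $d$ is positive on both sides, so the zero is at least double. There are therefore at most $N$ switches.

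For a gain in $\mathcal F$ we have $\rho(\Phi_0)<1$. By continuity, all large sizes are stable. $\square$

*Proof of Proposition 3.2.*

1) We have $\chi(H)=H^Nd(1/H)$, with leading coefficient $d(0)>0$. At a root $H\ge1$, the map $\Phi_{1/H}$ has the eigenvalue one, so an integer root is a failing size. On an interval of $[1,\infty)$ without roots, the continuous function $\rho(\Phi_{1/H})-1$ has no zero. Step 4 finds its sign by Lemma 2.1. The roots have polynomially many digits before the decimal point, by Cauchy's bound. Rational linear algebra and real root isolation take polynomial time [16].

2) By Lemma 2.1, the quantity

$$
\frac{\rho(\Phi_{1/H})}{1-1/H}=\rho\Big(\mathcal K+\frac{\hat{\mathcal K}}{H-1}\Big)
$$

is nonincreasing on $2\le H\le\infty$, which gives the claim. For sharpness take $n=1$, $A=\hat A=\hat C=0$ and $C=1$. Then $\rho(\Phi_{1/H_0})=1-1/H_0$, and the size $\infty$ is not ASMS. $\square$

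## Appendix C

*Proof of Theorem 3.1.*

The implication 3) ⇒ 1) is immediate, and 1) ⇒ 2) is Lemma 3.1. Assume 2), and put

$$
f(\varepsilon)=-\prod_{h\text{ a switch of }\mathcal S}\big(1-(h+\tfrac12)\varepsilon\big).
$$

Then $\deg f\le N$ and $f(0)<0$. Also $f$ has no zero on the compact set $\mathcal E=\{0\}\cup\{1/H:H\in\mathbb N_+\}$. Since $\mathcal S$ is finite, $H\in\mathcal S$ iff the number of switches $h\ge H$ is odd, that is, iff $f(1/H)>0$.

We first build a pencil with spectral radius identically one. We then perturb it so that

$$
\operatorname{sign}\big(\rho(\Phi_\varepsilon)-1\big)=\operatorname{sign}f(\varepsilon)\qquad(\varepsilon\in\mathcal E),\tag{7}
$$

and finally realize this pattern by an optimal gain.

**Step 1: the mean block.** Let $A$ be the shift, $Ae_1=0$ and $Ae_{i+1}=e_i$. We claim that there are $\theta\in[0,1)$ and a matrix $\hat C_0$ with the following property. If $T=\theta e_1e_1'$ and $\hat A=TA$, then the map $\hat{\mathcal K}_0$ of the pair $(\hat A,\hat C_0)$ fixes $I$, has spectral radius one, and has $N$ distinct nonzero eigenvalues.

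For $n=1$, take $\theta=0$ and $\hat C_0=1$. For $n\ge2$, let $\Gamma$ be the diagonal matrix of the first $n$ primes, and let $\mathbf 1$ be the vector of ones. Put $M=\alpha\mathbf 1(1,\dots,1,1-n)$. Then $M^2=0$, so the pair $(M,\Gamma)$ has the map

$$
\mathcal L(\Pi)=\Gamma\Pi\Gamma+M'\Gamma\Pi\Gamma M.
$$

At $\alpha=0$, its eigenvalues are the distinct products $\Gamma_{ii}\Gamma_{jj}$, $i\le j$. Fix a small $\alpha>0$ for which they remain distinct and nonzero.

Let $\Pi_*\ge0$ be an eigenvector for $\varrho=\rho(\mathcal L)$. Its kernel is invariant under $\Gamma$ and $\Gamma M$. Invariance under $\Gamma$ makes it a coordinate subspace. If it contained some $e_i$, it would contain $\Gamma\mathbf 1$, and hence be the whole space. Thus $\Pi_*>0$.

Write $\Pi_*=U'U$, and set $\hat A=UMU^{-1}$ and $\hat C_0=\varrho^{-1/2}U\Gamma U^{-1}$. Then $\hat{\mathcal K}_0$ is similar to $\mathcal L/\varrho$ and fixes $I$. The matrix $\hat A$ is nilpotent of rank one. After multiplying $U$ on the left by an orthogonal matrix, we may assume $\hat A=\theta e_1e_2'=TA$ with $\theta>0$. Finally, $\hat{\mathcal K}_0(I)=I$ gives $\hat A'\hat A+\hat C_0'\hat C_0=I$. Since $\hat C_0$ is invertible, $\theta<1$. This proves the claim.

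**Step 2: the critical pencil.** Let $\nu_1=1,\nu_2,\dots,\nu_N$ be the eigenvalues of $\hat{\mathcal K}_0$, with complex symmetric eigenvectors $E_1=I,E_2,\dots,E_N$. Choose a real unit vector $v$ with $v'E_iv\ne0$ for all $i$, and normalize so that $v'E_iv=1$. Conjugate eigenvalues then have conjugate eigenvectors.

Since $e_1'A^j=e_{j+1}'$ for $j<n$, the pair $(A,ve_1')$ has the map $\mathcal K_0(\Pi)=(v'\Pi v)I$. Thus $\Phi^0_\varepsilon=(1-\varepsilon)\mathcal K_0+\varepsilon\hat{\mathcal K}_0$ satisfies

$$
\Phi^0_\varepsilon(E_i)=(1-\varepsilon)I+\varepsilon\nu_iE_i.\tag{8}
$$

Let $\Delta(\varepsilon)=\prod_{i\ge2}(1-\varepsilon\nu_i)$. This real polynomial has degree $N-1$ and simple roots. It is positive on $[0,1]$, because $|\nu_i|\le1$ and $\nu_i\ne1$ for $i\ge2$.

Put $y_1=f(1)/\Delta(1)$. Then $(f-y_1\Delta)/(1-\varepsilon)$ is a polynomial of degree at most $N-1$. Partial fractions give

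$$
\frac{f(\varepsilon)}{\Delta(\varepsilon)}=y_1+(1-\varepsilon)\Big(y_0+\sum_{i\ge2}\frac{y_i}{1-\varepsilon\nu_i}\Big),
$$

where $y_0$ is real and conjugate eigenvalues have conjugate coefficients. Hence the matrices

$$
Y=\sum_{i\ge1}y_iE_i,\qquad Z_\varepsilon=\sum_{i\ge2}\frac{y_i}{1-\varepsilon\nu_i}E_i
$$

are real symmetric, and $Z_\varepsilon$ is bounded on $[0,1]$. By (8),

$$
Y+(1-\varepsilon)y_0I+\Phi^0_\varepsilon(Z_\varepsilon)-Z_\varepsilon=\frac{f(\varepsilon)}{\Delta(\varepsilon)}I.\tag{9}
$$

**Step 3: the perturbation.** For small $\delta>0$, put

$$
S=(I-\delta Y)^{-1/2},\qquad C=\sqrt{1+\delta y_0}\;Sve_1',\qquad \hat C=S\hat C_0.
$$

The pencil of $(A,C,\hat A,\hat C)$ is

$$
\Phi_\varepsilon(\Pi)=\big(\Phi^0_\varepsilon+\delta(1-\varepsilon)y_0\mathcal K_0\big)(S\Pi S).
$$

Let $\Pi_\varepsilon=I-\delta Y+\delta Z_\varepsilon$, which is positive definite for small $\delta$. Then $S\Pi_\varepsilon S=I+\delta Z_\varepsilon+O(\delta^2)$, and (9) gives

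$$
\Phi_\varepsilon(\Pi_\varepsilon)-\Pi_\varepsilon=\delta\frac{f(\varepsilon)}{\Delta(\varepsilon)}I+O(\delta^2),
$$

uniformly on $[0,1]$. The ratio $|f|/\Delta$ is bounded away from zero on $\mathcal E$. Lemma 2.1 therefore gives (7) for a small $\delta$, which we now fix.

The spectral radius is continuous and $\mathcal E$ is compact. So (7) holds on an open neighborhood $\mathcal O$ of this quadruple, in which $A$ and $\hat A$ remain Schur.

**Step 4: optimality.** Replace $A$ by $A+\eta I$, $T$ by $T+\eta I$, and $\hat A$ by the product of the new $T$ and $A$. For small $\eta>0$, the quadruple stays in $\mathcal O$, the matrix $A$ is invertible, $0<T<I$, and $A'TA<I$.

The matrix $\hat F_0=-(I-T)A$ is invertible. Define a plant without mean-field terms by

$$
A_1=A,\qquad B_1=I,\qquad A_2=C,\qquad B_2=(\hat C-C)\hat F_0^{-1}.
$$

The gain $(0,\hat F_0)$ produces the quadruple $(A,C,\hat A,\hat C)$. The zero gain has the constant pencil $\mathcal K$, and $\rho(\mathcal K)<1$ by (7) at $\varepsilon=0$. Thus the uncontrolled system is ASMS at every size.

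Choose the weights

$$
Q=\zeta I,\qquad \bar Q=I-A'TA-\zeta I,\qquad R=\bar R=\tfrac12T(I-T)^{-1}.
$$

They are positive definite for small $\zeta>0$. Comparing with the zero control from centered initial states gives $P=O(\zeta)$. By (3), $F^*\to0$ as $\zeta\to0$.

Equation (4) is the Bellman equation of a deterministic LQR problem. If its last term is deleted, the solution is $I$ and the minimizer is $\hat F_0x$. Indeed, $(\hat R+I)^{-1}=I-T$ and

$$
\hat Q+A'A-A'(I-T)A=I.
$$

Restoring the last term multiplies the stage cost by a factor between $1$ and $1+O(\zeta)$. Hence $\bar P\to I$, and $F^*+\bar F^*\to\hat F_0$.

For small $\zeta$, the optimal closed loop therefore lies in $\mathcal O$, as do the closed loops of all nearby gains. By (7) and Proposition 3.1, their failure set is $\mathcal S$. $\square$

## Appendix D

*Proof of Lemma 4.1.*

**Part A: a list of gates.** We use a list of functions $p_0=1,p_1,\dots,p_g$ of $\varepsilon$. Each $p_i$, $i\ge1$, is obtained from earlier entries $p_j,p_l$ by one of three gates:

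- a *sum gate*, $p_i=\alpha p_j+\beta p_l$;
- a *parallel gate*, $p_i=(\alpha/p_j+\beta/p_l)^{-1}$;
- a *size gate*, $p_i=((1-\varepsilon)\alpha+\varepsilon\beta)p_j$.

Put $t=1+D\varepsilon$ and $\mu=t/(1+D)$. Three size gates applied to $p_0$ produce $\mu$, $\mu/t$ and $1-\mu$. Their weights are

$$
\Big(\frac1{1+D},1\Big),\qquad\Big(\frac1{1+D},\frac1{1+D}\Big),\qquad\Big(\frac D{1+D},0\Big).
$$

A size gate with weights $(1,1+D)$ applied to $\mu$ produces $\mu t$.

Represent each intermediate result $a$ of the circuit by the pair $(\mu a,\mu/a)$. The pairs for $1$ and $t$ are available. A reciprocal swaps a pair. A weighted addition uses a sum gate on the first entries and a parallel gate on the second entries, all of which are positive. A last sum gate gives

$$
p_g=(1-\mu)+\mu s(t)=1+\mu\,(s(t)-1).\tag{10}
$$

Thus $g\le2\ell+5$. Delete the gates on which $p_g$ does not depend.

**Part B: the plant.** We omit the agent and time indices, and a superscript $+$ denotes the next state. Regard index $0$ as the only user of $p_g$. If $p_j$ is used $q_j$ times, introduce coordinates $z_{j,1},\dots,z_{j,q_j}$ with

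$$
z_{j,r}^+=z_{j,r+1}+\gamma_{j,r}w,\qquad z_{j,q_j+1}:=0,
$$

and write $z_j=z_{j,1}$. The signal $\gamma_{j,r}$ is supplied by the $r$-th use of $p_j$, as follows.

- Index $0$ supplies $z_0$.
- A sum gate $i$ supplies $\sqrt\alpha\,z_i$ and $\sqrt\beta\,z_i$ to its two arguments.
- A parallel gate $i$ has a scalar input $u_i$, and supplies $(z_i-u_i)/\sqrt\alpha$ and $u_i/\sqrt\beta$.
- A size gate $i$ has an extra coordinate $y_i$ with $y_i^+=z_iw$. It supplies $\sigma_i=\sqrt\alpha\,(y_i-\bar y_i)+\sqrt\beta\,\bar y_i$.

This is a plant of the form (1) with $2g+1\le4\ell+11$ states and at most $\ell$ inputs. Pad it with idle inputs and with coordinates whose next value is zero. The assertion about rational coefficients follows from the formulas.

**Part C: an energy identity.** Let $p_{j(i)}$ be the argument of the size gate $i$, and define

$$
W=\sum_jp_j\sum_r\langle z_{j,r}^2\rangle+\sum_{i\text{ size gate}}p_{j(i)}\langle\sigma_i^2\rangle\ \ge0.
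$$

In one step, the first sum changes by $\sum_{j,r}p_j\langle\gamma_{j,r}^2\rangle-\sum_ip_i\langle z_i^2\rangle$. We group the terms $p_j\langle\gamma_{j,r}^2\rangle$ by supplier.

Index $0$ contributes $p_g\langle z_0^2\rangle$, and a sum gate contributes $p_i\langle z_i^2\rangle$.

For a parallel gate, put $a_i=p_j/\alpha$, $b_i=p_l/\beta$ and $f_i=a_i/(a_i+b_i)$. Its contribution is

$$
\langle a_i(z_i-u_i)^2+b_iu_i^2\rangle=p_i\langle z_i^2\rangle+(a_i+b_i)\langle(u_i-f_iz_i)^2\rangle.
$$

For a size gate, we add the change of its term in the second sum of $W$. The total is $p_{j(i)}\langle(\sigma_i^+)^2\rangle$. As in (5), the average of $y_i^+$ has energy $\varepsilon\langle z_i^2\rangle$, and its deviation has energy $(1-\varepsilon)\langle z_i^2\rangle$. So the total equals $p_i\langle z_i^2\rangle$.

Consequently, for every adapted square-integrable control,

$$
W^+-W=(p_g-1)\langle z_0^2\rangle+\sum_{i\text{ parallel gate}}(a_i+b_i)\langle(u_i-f_iz_i)^2\rangle.\tag{11}
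$$

If $s(t)\ge1$, then $p_g\ge1$ by (10), and $W$ is nondecreasing. When every agent starts with $z_0=1$, the second moments cannot tend to zero.

If $s(t)<1$, use the local feedback $u_i=f_iz_i$. By (11), $\langle z_0^2\rangle$ is summable in time. The coordinates $z_{g,r}$ are fed only by $z_0$. For $j<g$, the coordinates $z_{j,r}$ are fed only by gates $i>j$. Downward induction on $j$ shows that all second moments tend to zero. $\square$

## Appendix E

*Proof of Theorem 4.1.*

1) Finiteness follows from Lemma 3.1. The quadruples (2) form an affine space. By Appendix A and Lemma 2.1, a size $H\ge2$ is stabilizable iff there are such a quadruple and $n\times n$ matrices $U,\bar U$ satisfying

$$
U'U=I+A'U'UA+C'\Pi C,\qquad \bar U'\bar U=I+\hat A'\bar U'\bar U\hat A+\hat C'\Pi\hat C,
$$

where $\Pi=(1-\varepsilon)U'U+\varepsilon\bar U'\bar U$ and $\varepsilon=1/H$.

With $\varepsilon$ free, these conditions are equations of degree at most $5$ in $6n^2+1$ real variables. By Milnor's theorem [17], equations of degree at most $d$ in $q$ variables define a set with at most $d(2d-1)^{q-1}$ connected components. The projection on the $\varepsilon$-axis is therefore a union of at most $5\cdot9^{6n^2}$ intervals. Each interval gives at most two switches, and $H=1$ may give one more.

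2) Put $b_0=2$ and $s_0(t)=t/2$, and define

$$
b_{j+1}=\sqrt{\tfrac12(b_j+1/b_j)}>1,\qquad s_{j+1}=\frac{2b_{j+1}}{s_j+1/s_j}.
$$

Then $s_\ell$ has a positive circuit of length $\ell$. The map $s_j\mapsto s_{j+1}$ sends both $b_j$ and $1/b_j$ to $1/b_{j+1}$, and it sends $1$ to $b_{j+1}$. By induction and the intermediate value theorem, there are points

$$
1=t_0<t_1<\dots<t_{2^\ell}=4
$$

at which $s_\ell$ takes the values $1/b_\ell$ and $b_\ell$ alternately, beginning with $1/b_\ell$.

Consecutive numbers $1+D/H$ in $[1,5]$ differ by at most $16/D$. For large $D$, there are therefore $2^\ell+1$ ordered finite sizes at which $s_\ell(1+D/H)-1$ alternates in sign. Lemma 4.1 gives a plant for which $\mathcal U$ has at least $2^\ell$ switches. Since $s_\ell(1)<1$, we also have $\mathcal F\ne\emptyset$.

Among these sizes, $2^{\ell-1}+1$ are stabilizable, and they are separated by members of $\mathcal U$. If a gain stabilizes $q$ of them, its failure set has at least $2(q-1)$ switches. Lemma 3.1 gives $q\le(N+2)/2$, and the bound on the number of gains follows. $\square$

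## Appendix F

*Proof of Theorem 4.2.*

Consider a simple graph on $\{1,\dots,r\}$ with edge set $\mathcal G$, and an integer $1\le\kappa\le|\mathcal G|$. Deciding whether some cut has at least $\kappa$ edges is NP-complete [18]. We construct a plant with $\mathcal F\ne\emptyset$ for which $\mathcal U\ne\emptyset$ iff such a cut exists.

**Step 1: encoding cuts in one variable.** Let $b$ be the least integer with $2^b\ge64r^2$. Let $T_q$ be the Chebyshev polynomial, $T_q(\cos\phi)=\cos q\phi$. For $\tau\in[-1,1]$, put

$$
\tau_i=T_{2^{bi}}(\tau),\qquad \psi(\tau)=\frac14\sum_{\{i,j\}\in\mathcal G}(\tau_i-\tau_j)^2-\kappa+\frac12.
$$

We have $\psi(1)\le-\frac12$. The first term of $\psi$ is convex in $(\tau_1,\dots,\tau_r)$, and at a vertex of $[-1,1]^r$ it is the size of a cut. So if no cut has $\kappa$ or more edges, then $\psi\le-\frac12$ on $[-1,1]$.

Suppose instead that $c\in\{0,1\}^r$ defines such a cut, and take $\tau=\cos(\pi\sum_ic_i2^{-bi})$. Then $|\tau_i-(-1)^{c_i}|\le2\pi2^{-b}$, and hence

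$$
\psi(\tau)\ge\tfrac12-2\pi r^22^{-b}\ge\tfrac38.
$$

Set $\tau=2/t-1$. At $t=1+D/H$ this equals $(H-D)/(H+D)$. These values, for $H\in\mathbb N_+$, come within $2/D$ of every point of $[-1,1]$. Since $|T_q'|\le q^2$ on $[-1,1]$, the function $\psi$ is Lipschitz there with constant $r^24^{br}$.

Choose $D=\big((a^2-1)/(2a)\big)^2$ with $a=16r2^{br}$. Then $D\ge16r^24^{br}$, and both $D$ and $1+D$ are rational squares. If the cut exists, some finite $H$ has $\psi\ge\frac14$.

**Step 2: quadratic maps.** Start from $\xi^{(0)}=(1,\tau,\dots,\tau)$, with coordinates indexed by $0,\dots,r$. At stage $j=1,\dots,br$, replace $\xi_0$ by $\xi_0^2$. For $i\geq1$, replace $\xi_i$ by $2\xi_i^2-\xi_0^2$ if $j\le bi$, and by $\xi_0\xi_i$ otherwise. Every $\xi^{(j)}$ with $j\le br$ has maximum norm one, and $\xi^{(br)}=(1,\tau_1,\dots,\tau_r)$. A final stage outputs the scalar $\xi^{(br+1)}=\psi(\tau)$, with the constant term multiplied by $\xi_0^2$.

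Each stage is a homogeneous quadratic map $q$. Write each coordinate of $q(v)$ as

$$
\sum_{i\le l}\omega_{il}\,\frac{m_{il}^2}{2},\qquad m_{il}=\frac{v_i+v_l}2.
$$

Let $\Omega\ge1$ be an integer of polynomial size that bounds all the sums $\sum|\omega_{il}|$. In the maximum norm,

$$
\|q(v)-q(\tilde v)\|\le\Omega\max(\|v\|,\|\tilde v\|)\,\|v-\tilde v\|.\tag{12}
$$

**Step 3: simulation by a positive circuit.** Suppose that the numbers $1+v_i$ have been computed, with $\|v\|\le\frac12$. Averaging gives $1+m$ for each $m=m_{il}$. We then compute

$$
1+\sigma=\frac12\Big(1+m+\frac1{1+m}\Big),\qquad\text{so that}\quad\sigma=\frac{m^2}{2(1+m)}.
$$

The numbers $1+\sigma$ and $1/(1+\sigma)$ are within $2|m|^3$ of $1+m^2/2$ and $1-m^2/2$, respectively. For each pair $(i,l)$, select one of them according to the sign of $\omega_{il}$. Form their convex combination with weights $|\omega_{il}|/\Omega$, and put the remaining weight on the constant $1$. This produces numbers $1+v_i^+$ with

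$$
\|v^+-q(v)/\Omega\|\le2\|v\|^3.\tag{13}
$$

Let $\delta=\frac18(18\Omega)^{-(br+1)}$, and start with $v^{(0)}=\delta\xi^{(0)}$. A positive circuit provides this start, because $1+\delta\tau=(1-\delta)+2\delta/t$. Apply the construction to the $br+1$ stages in turn.

Define $\delta_0=\delta$, $\delta_{j+1}=\delta_j^2/\Omega$ and $\eta_j=\|v^{(j)}/\delta_j-\xi^{(j)}\|$. As long as $\eta_j\le1$, we have $\|v^{(j)}\|\le2\delta_j\le\frac12$, and (12)–(13) give

$$
\eta_{j+1}\le2\Omega\eta_j+16\Omega\delta.
$$

Since $\eta_0=0$, induction yields $\eta_j\le(18\Omega)^j\delta\le\frac18$ for all $j\le br+1$. The output $s$ of the circuit thus satisfies

$$
\Big|\frac{s(t)-1}{\delta_{br+1}}-\psi\Big(\frac2t-1\Big)\Big|\le\frac18\qquad(t\ge1).
$$

By Step 1, $s(1)<1$. Moreover, $s(1+D/H)\ge1$ for some $H\in\mathbb N_+$ iff the graph has a cut with at least $\kappa$ edges.

**Step 4: size of the instance.** The numbers $\delta_j$, $j\ge1$, occur only in the analysis. The circuit has polynomial length, and its weights are rationals of polynomial bit length.

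A positive rational $p/q=pq/q^2$ is a sum of $O(1+\log pq)$ rational squares. To see this, expand $pq$ in binary and note that each power of two is a sum of one or two squares. We may therefore make all weights rational squares, at the cost of polynomially many further additions. Lemma 4.1 now produces the required rational plant in polynomial time. $\square$
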